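# On Local Search for Hyperbolic 0–1 Programming Problems with a Fixed Number of Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a 0–1 vector at which a sum of ratios of linear functions cannot be increased by changing one variable. We prove that it is PLS-complete for every fixed number $m\ge 3$ of ratios, even if all denominators are positive. PLS-completeness also holds for cardinality constrained problems with three ratios under swaps, and for mixed logit assortment problems with a sufficiently large fixed number of segments. For two ratios we give a polynomial time algorithm under a condition on the coefficients. The condition holds for several classes whose global optimization is NP-hard, including assortment problems with two segments. The general two-ratio case remains open.

**Key words:** fractional 0–1 programming, hyperbolic 0–1 programming, multiple-ratio, local search, PLS-complete, assortment optimization

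## 1. Introduction

The *multiple-ratio hyperbolic 0–1 programming problem* is

$$\max_{x\in\mathbb B^n} f(x)=\sum_{j=1}^m\frac{a_j(x)}{b_j(x)},\tag{1}$$

where $\mathbb B^n=\{0,1\}^n$, and the functions $a_j(x)=a_{j0}+\sum_i a_{ji}x_i$ and $b_j(x)=b_{j0}+\sum_i b_{ji}x_i$ have rational coefficients written in binary. We assume throughout that

$$b_j(x)>0\quad\text{for all }x\in\mathbb B^n\text{ and all }j.\tag{2}$$

A *flip* changes one variable. A point is a *discrete local maximizer (dlm)* if no flip increases $f$.

Applications of (1) are surveyed in [2]. A prominent one is the *mixed logit assortment problem*

$$\max_{x\in\mathbb B^n}\ \sum_{j=1}^m \mu_j\,\frac{\sum_i\rho_i b_{ji}x_i}{b_{j0}+\sum_i b_{ji}x_i}.\tag{3}$$

Here the $\rho_i$ are prices, $b_{j0}>0$ and $b_{ji}\ge0$ are preference weights, and the shares $\mu_j\ge 0$ of the $m$ customer segments sum to one. Problem (3) is NP-hard for $m=2$ [11] and has a fully polynomial approximation scheme for every fixed $m$ [3].

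Prokopyev, Meneses, Oliveira and Pardalos [10] studied how the complexity of (1) depends on $m$. They showed that global optimization is NP-hard for two ratios, and they proposed a heuristic whose improvement phase looks for a local maximizer. Their results leave open whether a local maximizer can be found efficiently when $m$ is fixed. We show that three ratios already make this task as hard as any problem in the class PLS of polynomial local search problems [6]. We know of no earlier PLS-hardness result for (1) with fixed $m$.

The main theorem is proved in Section 2. Section 3 treats cardinality constrained and assortment problems. Section 4 gives an algorithm for a class of two-ratio problems, and Section 5 states what remains open.

## 2. Complexity issues

The closest earlier results, all valid under (2), are the following:

(a) for $m=1$ a global maximizer can be found in polynomial time [5];

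(b) finding a dlm is PLS-complete when $m$ is part of the input [9];

(c) for fixed $m\ge2$ it is NP-hard to find a dlm with two prescribed coordinates [10].

Result (c) says nothing about finding an arbitrary dlm. Indeed, the algorithm of Section 4 finds one in polynomial time on the instances used to prove (c).

A *PLS-reduction* consists of two polynomial time maps. One transforms instances, and the other decodes solutions so that local optima are sent to local optima. The reduction is *tight* [12] if the new instance has a set $R$ of solutions with three properties:

- $R$ contains all local optima.
- For each original solution, an element of $R$ that decodes to it can be found in polynomial time.
- If an improving path has both ends, and no other points, in $R$, then the decoded ends are equal or are joined by an improving move.

In **LOCAL MAX-CUT** we are given a graph with nonnegative integer edge weights. A vertex is *stable* in a cut if moving it to the other side does not increase the weight of the cut. We seek a cut in which all vertices are stable.

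**Theorem 1** [4, 8] *LOCAL MAX-CUT is PLS-complete on graphs of maximum degree five. Already for maximum degree four, there are cuts that are exponentially many improving moves away from every local optimum, and it is PSPACE-hard to find a local optimum reachable by improving moves from a given cut.*

Our main result is the following.

**Theorem 2** *For every fixed $m\ge3$, finding a dlm of (1) subject to (2) is PLS-complete. There is a tight PLS-reduction to this problem from LOCAL MAX-CUT on graphs of maximum degree five.*

Tight reductions preserve the last two properties in Theorem 1 [12], which gives:

**Corollary 1** *For every fixed $m\ge3$ there are instances of (1) satisfying (2), with starting points from which every improving path to a dlm has length $2^{|I|^{\Omega(1)}}$, where $|I|$ is the input size. Finding a dlm reachable from a given point is PSPACE-hard.*

The reduction stores three copies, called registers, of the configuration of a simple machine that improves a cut. In mode $k\in\{1,2,3\}$, the $k$th ratio locks two registers and checks their contents, while register $k$ is rewritten one bit at a time. Passing through the modes $1,2,3,2,1$ advances the machine. Alternation between copies of a solution goes back to [7, 12], and ratios were used to produce a squared SUBSET SUM penalty in [10]. The difficulty here is that all checking, reading and copying must be done with only six linear functions.

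### 2.1 A machine controlled by two linear functions.

Fix a graph of maximum degree five with vertices $1,\dots,\nu$ and edge weights $c_e$. Let $\mathcal N(v)$ consist of $v$ and its neighbors.

A *control state* is a triple $q=(v,k,\pi)$ with $1\le v\le\nu$ and $0\le k\le2\nu$. Its *head* is $h(q)=\min\{k,2\nu-k\}$. For $k\le\nu$ the component $\pi$ is empty. For $k>\nu$ it assigns values 0 or 1 to the vertices of $\mathcal N(v)$ greater than $h(q)$. We add a *terminal* state $(\nu+1,0,\emptyset)$ with head 0, and put $\operatorname{time}(q)=(v-1)(2\nu+1)+k$. There are $O(\nu^2)$ states.

A *configuration* $y=(z,r,l)\in\mathbb B^N$ has a bit $z_q$ for each state, a bit $z_e$ for each edge, and bits $r_i,l_i$ for each vertex. Let $Y$ be the set of configurations such that:

1. exactly one bit $z_q$ equals 1, say for $q=(v,k,\pi)$ with head $h$;
2. the vector $\xi=l+r$ is binary, and the bits $z_e$ mark the edges of the cut $\xi$;
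3. $l_i=0$ for $i>h$, and $r_i=0$ for $i<h$;
4. $\xi$ agrees with $\pi$, and the vertices $1,\dots,v-1$ are stable in $\xi$.

Let $Y'\subseteq Y$ be defined by the further condition $r_h=0$, which is void if $h=0$. Apart from condition 1, these are conjunctions of conditions on at most 13 bits each. Hence $Y$ and $Y'$ are described by CNF formulas of polynomial size. If $y\in Y$ is terminal, then its cut is locally optimal.

The *step* from a nonterminal $y\in Y'$ is defined as follows.

- If $k<\nu$, pass to the state $(v,k+1,\emptyset)$.
- If $\nu\le k<2\nu$, move the content of $l_h$ to $r_h$ and increase $k$ by one. If $h\in\mathcal N(v)$, record this content in $\pi$.
- If $k=2\nu$, then $l=0$, and $\pi$ determines whether $v$ is stable. If it is, pass to $(v+1,0,\emptyset)$. Otherwise flip $r_v$ and the bits of the edges at $v$, and pass to $(1,0,\emptyset)$.

In each case the result lies in $Y$. It equals $y+\Delta$, where the *step vector* $\Delta$ depends only on $q$ and, in the second case, on $l_h$.

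The *transfer* from $y\in Y$ moves a 1 from $r_h$ to $l_h$ if there is one, and otherwise does nothing. Its result lies in $Y'$ and equals $y-\Delta$. The *transfer vector* $\Delta$ is either zero or has the entries $+1$ at $r_h$ and $-1$ at $l_h$.

The linear function

$$V(y)=\bigl(\nu(2\nu+1)+1\bigr)\sum_e c_ez_e+\sum_q\operatorname{time}(q)\,z_q$$

satisfies $V(\Delta)\ge1$ for step vectors and $V(\Delta)=0$ for transfer vectors.

Order the coordinates as follows. First come the $z_q$ by increasing time, with ties broken by decreasing $\sum_i2^i\pi_i$. Then come the $z_e$, then $r_1,\dots,r_\nu$, and then $l_1,\dots,l_\nu$. List all step and transfer vectors in increasing lexicographic order as $\Delta_0,\dots,\Delta_J$. Then $\Delta_0$ is the step vector of $(1,0,\emptyset)$. The transfer vectors are those with zero $z$-part, so their indices form an interval $j_0\le j\le j_1$.

**Lemma 1** *One can compute in polynomial time integer linear functions $W_1,W_3$ and numbers $\theta_{1j},\theta_{3j}\in\mathbb Z+\frac12$, $1\le j\le J$, with the following properties.*

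*(i) If $\Delta_{j^*}$ is the step vector of a nonterminal $y\in Y'$, then $W_1(y)>\theta_{1j}$ if and only if $j\le j^*$.*

*(ii) If $\Delta_{j^*}$ is the transfer vector of $y\in Y$, then $W_3(y)>\theta_{3j}$ if and only if $j\le j^*$.*

**Proof.** It suffices that the function values belonging to different $j^*$ lie in known disjoint intervals that increase with $j^*$. The thresholds are then placed between or outside these intervals.

Suppose that $q$ has two step vectors. They are the only listed vectors whose first nonzero entry is $-1$ at $z_q$, so they are consecutive. By the order of the coordinates, the one for $l_h=1$ is the larger. Let $j(q)$ be the index of the first step vector of $q$, and 0 for the terminal state. Put

$$W_1=2^{\nu+1}\sum_qj(q)z_q+\sum_i2^il_i .$$

The last sum is less than $2^{\nu+1}$. By condition 3, it is at least $2^h$ exactly when $l_h=1$. This proves (i).

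For (ii) put

$$W_3=2\sum_i3^{\nu-i}r_i-\sum_q3^{\nu-h(q)}z_q.$$

If the transfer vector is zero, then $W_3(y)<0$. Otherwise $3^{\nu-h}\le W_3(y)<2\cdot3^{\nu-h}$. Both these intervals and the nonzero transfer vectors increase as $h$ decreases. □

### 2.2 Registers and the selector.

Put $Y_1=Y_2=Y$ and $Y_3=Y'$. For $k=1,2,3$, *register $k$* consists of a vector $y^k\in\mathbb B^N$ and of $|C|-1$ slack bits for every clause $C$ of the formula for $Y_k$. The *defect* of $C$ is the affine function

$$\delta_{kC}=1+(\text{sum of the slack bits of }C)-(\text{number of literals of }C\text{ true in }y^k).$$

Note that $|\delta_{kC}|\le N$. The register *holds* $y$ if $y^k=y$ and all its defects vanish. It can hold $y$ if and only if $y\in Y_k$.

Let $M\ge200$ be an integer that bounds all $|\theta_{kj}|$, as well as $V$, $|W_1|$ and $|W_3|$ on $\mathbb B^N$. Put $B=4N+1$, and let $N_0$ be the number of $z$-coordinates. Give the pairs $(k,C)$ distinct weights $w_{kC}=1,B,B^2,\dots$. Give the coordinates the weights

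$$u_N=B\max w_{kC},\qquad u_i=Bu_{i+1}\ \ (i\ne N_0),\qquad u_{N_0}=M^5B^{N_0}u_{N_0+1}.$$

Every weight is at least $B$ times the next smaller one. Hence, for any weight $w$,

$$\text{a combination of weights smaller than }w\text{ with coefficients in }[-N,N]\text{ has absolute value at most }w/4.\tag{4}$$

Define $u(y)=\sum_iu_iy_i$ and $U_k=u(y^k)+\sum_Cw_{kC}\delta_{kC}$.

**Lemma 2** *(i) Let $k\ne k'$ and $\Delta\in\{0,\pm1\}^N$. Then $U_k-U_{k'}=u(\Delta)$ if and only if registers $k$ and $k'$ hold vectors with $y^k-y^{k'}=\Delta$.*

*(ii) Let $y\in\{-1,0,1,2\}^N$. Suppose that $i$ is the first coordinate in which $y^k$ differs from $y$, and that $y_i\in\{0,1\}$. Then flipping $y^k_i$ decreases $(U_k-u(y))^2$ by at least $u_i^2/2$.*

*(iii) If $y^k=y\in Y_k$ but register $k$ does not hold $y$, then flipping some slack bit decreases $(U_k-u(y))^2$ by at least $1/2$.*

**Proof.** Statement (i) follows from (4), since different registers have different clause weights. In (ii), the number $|U_k-u(y)|$ is at least $3u_i/4$ before the flip and at most $u_i/4$ after it. In (iii), take the nonzero defect of largest weight $w$. Its clause is satisfied, so some slack flip moves the defect one unit towards zero. By (4), this decreases the square by at least $w^2/2$. □

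The *selector* consists of bits $\sigma_1,\dots,\sigma_J$. It is *at position $j$* if $\sigma_1=\dots=\sigma_j=1$ and its other bits are zero. For numbers $\alpha_0,\dots,\alpha_J$, define the affine function

$$\langle\alpha_j\rangle=\alpha_0+\sum_{j=1}^J\sigma_j(\alpha_j-\alpha_{j-1}),$$

which equals $\alpha_j$ at position $j$. Expanding the square gives

$$\langle\alpha_j^2\rangle-\langle\alpha_j\rangle^2=2\sum_{i<j}(1-\sigma_i)\sigma_j(\alpha_i-\alpha_{i-1})(\alpha_j-\alpha_{j-1}).\tag{5}$$

For a strictly increasing sequence, this is zero if the selector is at some position and positive otherwise.

By (4), the integers $s_j=u(\Delta_j)$ increase strictly. Let $s'_j=s_j$ for transfer vectors and $s'_j=0$ for step vectors. Put $s=\langle s_j\rangle$, $s'=\langle s'_j\rangle$, and

$$g_1=U_2-U_3,\qquad g_2=U_3+s-U_1,\qquad g_3=U_1-U_2,$$

$$\gamma_1=\gamma_3=g_2,\qquad\gamma_2=g_3-s'.$$

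Let $\Gamma=Bu_1$ and $L=u_{N_0+1}$. The functions $s,s',g_k,\gamma_k$ are at most $\Gamma$ in absolute value for all values of the bits. Moreover,

$$u_{N_0}^2=M^5\Gamma L,\qquad 0\le s_j\le L\quad(j_0\le j\le j_1).\tag{6}$$

The vector $x\in\mathbb B^n$ of our instance consists of the three registers, the selector, two mode bits $p_1,p_3$, and a reset bit $\zeta$. The values $(p_1,p_3)=(1,0),(0,0),(0,1)$ define *modes* 1, 2 and 3, respectively. A point is *proper* if $\zeta=0$, the selector is at some position, and the point is in a mode $k$ with $g_k=0$. A proper point is *final* if it is in mode 1 and $y^3$ is terminal. By Lemma 2(i), a final point has $y^3\in Y'$, so the cut of $y^3$ is locally optimal.

### 2.3 An objective function on proper points.

Put

$$\tau=M^2\Gamma,\qquad\varepsilon=\frac1{M^3\tau\Gamma},\qquad\omega_j=\frac{\tau}{\tau+s_j},\qquad d_j=\omega_{j-1}-\omega_j .$$

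Since $|s_j|\le\Gamma/2$ and $d_j=\omega_{j-1}\omega_j(s_j-s_{j-1})/\tau$, we have

$$|\omega_j-1|\le\frac{2|s_j|}{\tau}\le\frac1{M^2},\qquad d_j\ge\frac{s_j-s_{j-1}}{2\tau},\qquad\sum_jd_j\le\frac2{M^2}.\tag{7}$$

Let $\eta_{1j}=\theta_{1j}/M^2$. Let $\eta_{3j}$ be $-2M$ for $j\le j_0$, $\theta_{3j}/M^2$ for $j_0<j\le j_1$, and $2M$ for $j>j_1$. Put $\varphi_{kj}=\sum_{1\le i\le j}d_i\eta_{ki}$. Finally, let $\kappa_j=1$ for step vectors and $\kappa_j=3/2$ for transfer vectors.

At a proper point of mode $k$ and position $j$ define $F=F_k$, where

$$\begin{aligned}
F_1&=V(y^3)+\tfrac74-\varphi_{1j}-\omega_j\bigl(W_1(y^2)/M^2+\varepsilon\gamma_1^2\bigr),\\
F_2&=V(y^3)+V(\Delta_j)+\kappa_j-\omega_j\varepsilon\gamma_2^2,\\
F_3&=V(y^3)+\tfrac54-\varphi_{3j}-\omega_j\bigl(V(y^3)-V(y^1)+W_3(y^2)/M^2+\varepsilon\gamma_3^2\bigr).
\end{aligned}$$

Every function of the position can be written as $\langle\cdot\rangle$. Therefore

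$$F_k=V(y^3)+\omega_j(\Lambda_k-\varepsilon\gamma_k^2)\tag{8}$$

for affine functions $\Lambda_k$ of $x$, and $\Lambda_2$ depends on the selector only.

The *level* of a proper point is $V(y^3)+\frac74$ in mode 1, $V(y^1)+\kappa_j$ in mode 2, and $V(y^1)+\frac54$ in mode 3. By (7), $|\varphi_{kj}|\le4/M$, and $F$ differs from the level by at most $8/M\le1/25$.

**Lemma 3** *Every proper point that is not final has a flip that leads to a proper point and increases $F$ by at least $\varepsilon/4$.*

**Proof.** Any flip between proper points that raises the level is sufficient, since levels are multiples of $1/4$. In mode $k$, flips in register $k$ preserve properness. In modes 1 and 3, so do moves of the selector to an adjacent position.

In mode $k\in\{1,3\}$, moving the selector from $j-1$ to $j$ changes $\varepsilon\omega\gamma_k^2$ by at most

$$\varepsilon\bigl(4\Gamma(s_j-s_{j-1})+d_j\Gamma^2\bigr)\le9\varepsilon\Gamma\tau d_j=9d_j/M^3 .$$

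Up to this error, it changes $F$ by $d_j\beta_{kj}$, where

$$\beta_{1j}=\frac{W_1(y^2)}{M^2}-\eta_{1j},\qquad\beta_{3j}=\frac{W_3(y^2)}{M^2}-\eta_{3j}+V(y^3)-V(y^1).$$

Hence, if $|\beta_{kj}|\ge1/(2M^2)$, the move between $j-1$ and $j$ in the direction of the sign of $\beta_{kj}$ gains at least $d_j/(4M^2)\ge\varepsilon$.

*Mode 1.* Registers 2 and 3 hold the same nonterminal $y\in Y'$. Let $\Delta_{j^*}$ be its step vector. If $j\ne j^*$, then by Lemma 1(i) the selector move towards $j^*$ is sufficient.

If $j=j^*$, then $\gamma_1=u(y+\Delta_j)-U_1$ and $y+\Delta_j\in Y$. Lemma 2(ii) or (iii) gives a sufficient flip in register 1, unless that register holds $y+\Delta_j$. In that case $g_2=0$, and flipping $p_1$ leads to a proper point of mode 2 with level at least $V(y)+2$.

*Mode 2.* Registers 1 and 3 hold vectors with $y^1=y^3+\Delta_j$. We have $\gamma_2=u(y)-U_2$, where $y=y^1$ for a step vector and $y=y^3$ for a transfer vector. In both cases $y\in Y$, so Lemma 2 gives a sufficient flip unless register 2 holds $y$. Suppose that it does. For a step vector, $g_3=0$ and we flip $p_3$. For a transfer vector, $g_1=0$ and we flip $p_1$. The level rises by $1/4$ in both cases.

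*Mode 3.* Registers 1 and 2 hold the same $y\in Y$. We have $\beta_{3i}>1$ for $i\le j_0$ and $\beta_{3i}<-1$ for $i>j_1$. Thus a selector move is sufficient unless $j_0\le j\le j_1$, which we now assume. Then $\gamma_3=U_3-u(y-\Delta_j)$, and $y-\Delta_j$ has the same $z$-part as $y$.

Suppose that the $z$-parts of $y^3$ and $y$ differ, and flip the first differing bit of $y^3$. The coefficient of $V(y^3)$ in $F_3$ is $1-\omega_j$. By Lemma 2(ii), (6) and (7), the gain is at least

$$\frac{\varepsilon u_{N_0}^2}4-|1-\omega_j|M\ \ge\ \Bigl(\frac{M^2}4-2M\Bigr)\frac L\tau\ \ge\ \varepsilon .$$

Suppose now that the $z$-parts agree, so that $V(y^3)=V(y^1)$. By Lemma 1(ii), a selector move is sufficient unless $\Delta_j$ is the transfer vector of $y$. In that case $y-\Delta_j\in Y'$. If register 3 does not hold $y-\Delta_j$, Lemma 2 gives a flip outside the $z$-part. This flip leaves $V(y^3)$ unchanged, so it is sufficient. If register 3 holds $y-\Delta_j$, then $g_2=0$, and flipping $p_3$ raises the level by $1/4$. □

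### 2.4 Realization by three ratios.

Fix a proper point $x^0$ of mode 2 and position 0 as follows. Register 3 holds the configuration $y^0\in Y'$ with state $(1,0,\emptyset)$ and cut $\xi=0$. Register 1 holds $y^0+\Delta_0$, and register 2 is zero.

**Lemma 4** *One can compute in polynomial time a number $t>0$ and a sum $f$ of three ratios satisfying (2), such that $\hat f=\varepsilon tf$ has the following properties.*

*(i) At proper points, $|\hat f-F|\le\varepsilon/10$.*

*(ii) At all other points with $\zeta=0$, $\hat f\le-1$.*

*(iii) If $\zeta=1$, then $|\hat f|<1/2$, and flipping any variable other than $\zeta$ to its value in $x^0$ increases $f$.*

**Proof.** Let $X$ be an integer exceeding $n$, $1/\varepsilon$, and the absolute values of all coefficients of $V,\Lambda_k,g_k,s,s'$. For a sufficiently large absolute constant $c$, put

$$K=X^c,\qquad t=K\tau,\qquad T=K^c,\qquad S=T^c .$$

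The factors hidden below in $O(1/K)$, $O(1/T)$ and $O(1/S^2)$ are bounded by powers of $X$, $K$ and $T$, respectively, with exponents independent of $c$. All these numbers have polynomially many digits.

Put $\alpha_j=Ks_j-s'_j$ and $\alpha=\langle\alpha_j\rangle=Ks-s'$. Then $\alpha_j-\alpha_{j-1}\ge K/2$. By (5), the quantity $\Omega=\langle\alpha_j^2\rangle-\alpha^2$ is zero if the selector is at some position, and at least $K^2/2$ otherwise. Define

$$E_1=Kg_1+g_2,\qquad E_2=Kg_2+g_3-s'-\frac{V(y^3)}{\varepsilon t},\qquad E_3=(K-1)g_3-g_2 .$$

Since $g_1+g_2+g_3=s$,

$$\alpha-E_1-E_2-E_3=\frac{V(y^3)}{\varepsilon t}.\tag{9}$$

Let $T_1,T_2,T_3$ be the affine functions of $(p_1,p_3)$ with the following values:

| | $T_1$ | $T_2$ | $T_3$ |
|---|---|---|---|
| mode 1 | $t$ | $T$ | $3T$ |
| mode 2 | $2T$ | $t$ | $2T$ |
| mode 3 | $3T$ | $T$ | $t$ |

Let $Q_k$ be the affine function of $(p_1,p_3)$ that equals $T_k^2$ in all three modes. Let $D_2$ be the number of register bits in which $x$ differs from $x^0$, and let $D_1=D_3=0$. The functions

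$$b_k=T_k+\alpha-E_k,\qquad A_k=Q_k+2t\alpha+\langle\alpha_j^2\rangle-\frac{\Lambda_k}\varepsilon+\frac{D_k}K$$

are affine in $x$. Our objective function is

$$f=\frac{(4T+t)b_1-A_1}{b_1+S^2\zeta}-\frac{A_2}{b_2+S\zeta}-\frac{A_3}{b_3+S^2\zeta}.\tag{10}$$

At $p_1=p_3=1$ we have $(T_1,T_2,T_3)=(T+t,\,2T-t,\,T+t)$. Thus $T_k\ge t$ everywhere. Since $|\alpha-E_k|\le3K\Gamma\le t/2$, condition (2) holds.

Let $\zeta=0$ and let $x$ be in mode $k$. For $i\ne k$,

$$-\frac{A_i}{b_i}=-T_i+\alpha-E_i+O(1/T).$$

For the remaining ratio we have $t+\alpha=b_k+E_k$ and $A_k=(t+\alpha)^2+\Omega-\Lambda_k/\varepsilon+D_k/K$. Hence

$$-\frac{A_k}{b_k}=-t-\alpha-E_k+\frac{\Lambda_k/\varepsilon-E_k^2-\Omega-D_k/K}{b_k}.$$

We add these expressions and use (9) and $T_1+T_2+T_3=4T+t$. The large terms cancel, leaving

$$\hat f=V(y^3)+\frac t{b_k}\bigl(\Lambda_k-\varepsilon E_k^2-\varepsilon\Omega\bigr)+O(1/K),\qquad\frac23\le\frac t{b_k}\le2.\tag{11}$$

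If $x$ is proper with position $j$, then $\Omega=0$, $E_k=\pm\gamma_k+O(1/K)$ and $t/b_k=\omega_j+O(1/K)$. Comparing (11) with (8) proves (i).

If $x$ is not proper, then either $\Omega\ge K^2/2$, or $g_k$ is a nonzero integer and $|E_k|\ge K/2$. So (11) gives $\hat f\le X^{O(1)}-\varepsilon K^2/6\le-1$.

If $\zeta=0$ and $p_1=p_3=1$, then $(Q_1,Q_2,Q_3)=(5T^2+t^2,\,2T^2-t^2,\,5T^2+t^2)$, and therefore $f=-7T+O(K^{O(1)})$. This completes the proof of (ii).

If $\zeta=1$, then $f=-A_2/S+O(1/S^2)$, so $|\hat f|<1/2$. In $A_2$ each mode bit has coefficient $T^2-t^2>1$. The coefficient of $\sigma_j$ is at least

$$(t+\alpha_j)^2-(t+\alpha_{j-1})^2-X^{O(1)}\ge Kt/2-X^{O(1)}>1.$$

All these bits vanish in $x^0$. The register bits enter $A_2$ only through $D_2/K$. Thus every flip towards $x^0$, other than that of $\zeta$, decreases $A_2$ by at least $1/K$. This proves (iii). □

**Proof of Theorem 2.** The values of $f$ are rationals of polynomial size, so the problem is in PLS. For hardness we use (10), adding zero ratios if $m>3$. We decode $x$ as the cut $\xi_i=\max\{l_i,r_i\}$ read from $y^3$.

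Proper points have level at least 1, so $\hat f>1/2$ at them. By Lemma 4, a point with $\zeta=0$ that is not proper is improved by flipping $\zeta$. A point with $\zeta=1$ is improved by a flip of another variable towards $x^0$ or, if there is none, by flipping $\zeta$. By Lemmas 3 and 4(i), a proper point that is not final can also be improved. Hence every dlm is final, and it decodes to a locally optimal cut.

For tightness, let $R$ be the set of proper points of mode 1. It contains every dlm. Given a cut $\xi$, we obtain a point of $R$ that decodes to it by letting registers 2 and 3 hold the configuration with state $(1,0,\emptyset)$ and $r=\xi$.

An improving path that starts in $R$ keeps $\hat f>1/2$, so all its points are proper. Its level never decreases, because $\hat f$ is within $1/20$ of the level. Consider such a path with only its ends in $R$. If it is a single flip, then $y^3$ is unchanged, since $y^2=y^3$ at both ends.

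Otherwise, the first flip leads to mode 2. As the level does not decrease, $\Delta_j$ is a step vector. It has the entry $-1$ at the bit $z_q$ of its state $q$, so $q$ is the state of $y^3$. By condition 4, the cut of $y^1=y^3+\Delta_j$ equals the cut of $y^3$ or arises from it by an improving move.

At proper points of modes 2 and 3 the other variables determine $y^1$. Hence $y^1$ stays fixed along the path.

The last flip leads from mode 2 to mode 1. For a step vector it would lower the level by at least $1/4$. So it occurs at a transfer vector, and the final $y^3$ has the same cut as $y^1$. □

## 3. Cardinality constrained and assortment problems

The heuristic in [10] addresses (1) with a constraint $\sum_ix_i=p$. Its improvement phase uses *swaps*, which exchange the values of two variables.

**Corollary 2** *For every fixed $m\ge3$, finding a feasible point of the cardinality constrained problem that no swap improves is PLS-complete, even under (2).*

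**Proof.** Add $n$ variables with zero coefficients to an instance of Theorem 2, and put $p=n$. At a feasible point, every flip of an original variable can be completed to a swap by one of the new variables. Thus a swap-optimal point restricts to a dlm. □

In problem (3) the weights are nonnegative and all segments face the same prices, so Theorem 2 does not apply directly. The construction still works if we allow more ratios. We have not tried to minimize their number.

**Theorem 3** *Finding a dlm of (3) is PLS-complete for every fixed $m\ge\binom{20}5$, even if one product has price 3 and all others have price 1.*

**Proof.** Put $\chi_1=p_1$, $\chi_2=1-p_1-p_3$ and $\chi_3=p_3$. Let $D$ count the variables other than $\zeta$ in which $x$ differs from $x^0$. With $K$ as in Lemma 4, define

$$P=(1-\zeta)\Bigl[\sum_{k=1}^3\chi_k\bigl(V(y^3)+\langle\omega_j\rangle(\Lambda_k-\varepsilon\gamma_k^2)-Kg_k^2\bigr)-K\bigl(\langle s_j^2\rangle-s^2\bigr)-K^2p_1p_3\Bigr]-\frac{\zeta D}{4n}.$$

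By (5) and (8), $P=F$ at proper points, and $P\le-1$ at the other points with $\zeta=0$. For $\zeta=1$ we have $P=-D/(4n)$. As in the proof of Theorem 2, every point that is not final has a flip that increases $P$, now by at least $\min\{\varepsilon,1/n\}/4$.

Since $s=g_1+g_2+g_3$, the function $P$ is a polynomial of degree at most 5 in 14 affine functions. Drop their constant terms, add a large multiple of $\sum_ix_i$ to each, and include $\sum_ix_i$ itself. Then $P$ becomes a polynomial of degree at most 5 in linear forms $\ell=(\ell_1,\dots,\ell_{15})$ with nonnegative coefficients.

Let $\mathcal K$ be the set of the $\binom{20}5$ vectors in $\mathbb Z_{\ge0}^{15}$ with coordinate sum at most 5. A polynomial of degree at most 5 is determined by its values on $\mathcal K$, so the matrix of monomials $(k^a)_{k,a\in\mathcal K}$ is nonsingular. For small $\delta>0$ we can therefore compute numbers $c_k=O(\delta^{-5})$ such that the degree 5 Taylor polynomial, in $\ell$, of

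$$\sum_{k\in\mathcal K}\frac{c_k}{1+v_k},\qquad v_k=\delta\,k\cdot\ell,\tag{12}$$

is $P$. The remainder is $\sum_kc_kv_k^6/(1+v_k)=O(\delta)$ on $\mathbb B^n$, where the hidden factor has polynomially many digits. For a suitable $\delta$ of polynomial size, every dlm of (12) is therefore final.

Give all products price 1, and add a product of price 3 with variable $x_0$. For $c_k<0$ create a segment with revenue $v_k/(1+v_k)$ and share proportional to $|c_k|$. For $c_k>0$ create one with revenue $(3x_0+2v_k)/(1+x_0+2v_k)$ and share proportional to $2c_k$. At $x_0=1$ these revenues are

$$1-\frac1{1+v_k}\qquad\text{and}\qquad1+\frac1{2(1+v_k)}.$$

So the total revenue at $x_0=1$ is a constant plus a positive multiple of (12). If some $c_k>0$, then every dlm has $x_0=1$. Otherwise $x_0$ has no effect. In both cases a dlm restricts to a final point. □

## 4. An algorithm for two ratios

Let $m=2$. For real $\lambda$, regard

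$$P_\lambda=a_1b_2+a_2b_1-\lambda b_1b_2$$

as a polynomial on $\mathbb R^n$, and write its quadratic part as $-x^{\mathsf T}H(\lambda)x$ with $H(\lambda)$ symmetric. By (2), $P_\lambda$ has the same sign as $f-\lambda$ on $\mathbb B^n$. We use the following condition:

$$\text{for no }\lambda\text{ does }H(\lambda)\text{ have a positive definite }2\times2\text{ principal submatrix.}\tag{13}$$

**Proposition 1** *Condition (13) holds if the linear parts of $b_1$ and $b_2$ are linearly dependent, if both numerators are constant, or if the instance has the form (3) with $m=2$.*

**Proof.** In the first two cases the quadratic part is a product of two linear forms. It vanishes on a hyperplane, so it is not definite on any plane.

In the third case put $e_i=\lambda-\rho_i$. Then $H_{ii}=b_{1i}b_{2i}e_i$ and

$$2H_{ij}=b_{1i}b_{2j}(\mu_1e_i+\mu_2e_j)+b_{1j}b_{2i}(\mu_1e_j+\mu_2e_i).$$

If $H_{ii}$ and $H_{jj}$ are positive, then so are $e_i$ and $e_j$. The product of the two parentheses is $e_ie_j+\mu_1\mu_2(e_i-e_j)^2\ge e_ie_j$. The arithmetic-geometric mean inequality now gives $H_{ij}^2\ge H_{ii}H_{jj}$. □

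Global optimization is NP-hard in each of these three classes, by [10, Theorem 3] for the first two and by [11] for the third.

Call $\sum_ix_iv_i$ the *image* of $x$, where $v_i=(a_{1i},b_{1i},a_{2i},b_{2i})$. The value of $P_\lambda$ depends only on the image. The next lemma is the standard covering of a zonotope by parallelepipeds. Zonotopes were used for fixed-rank 0–1 problems in [1].

**Lemma 5** *For a face $\Phi$ of $[0,1]^n$, one can list in polynomial time $O(n^4)$ faces of $\Phi$, each of dimension at most 4, whose images cover the image of $\Phi$.*

**Proof.** Fix a point in the image of $\Phi$. Maximize $\sum_i\delta^ix_i$ over its preimages in $\Phi$, for sufficiently small $\delta>0$. This linear program has an optimal basis $I$, which indexes a basis of the span of the vectors $v_i$ of the free variables.

For a free $j\notin I$ write $v_j=\sum_{i\in I}\psi_iv_i$. The reduced cost $\delta^j-\sum_{i\in I}\psi_i\delta^i$ is nonzero, and it has the sign of its lowest-order nonzero term. This sign depends only on $I$ and $j$, and it determines $x_j\in\{0,1\}$. Thus each basis determines one face of dimension $|I|\le4$, and we list these faces. □

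```
input: a two-ratio instance and a point x in B^n
J ← {1, ..., n}
while J is not empty do
    Φ ← the face through x whose free variables are J
    list the faces of Φ given by Lemma 5
    x ← a point of largest f among x and the vertices of these faces
    λ ← f(x)
    remove from J an index k with the largest H_kk(λ)
end
return x
```

Algorithm 1: Successive fixing of variables

**Theorem 4** *Let $m=2$, and suppose that (2) and (13) hold. Then Algorithm 1 finds in polynomial time a dlm that is at least as good as its starting point.*

**Proof.** There are $n$ iterations, each examines $O(n^4)$ points, and $f(x)$ never decreases. Consider the iteration that removes $k$, with its face $\Phi$ and value $\lambda$. We claim that

$$P_\lambda\le\tfrac14\max\{H_{kk}(\lambda),0\}\quad\text{on }\Phi.\tag{14}$$

By Lemma 5, the maximum of $P_\lambda$ on $\Phi$ is attained in a listed face. Take such a maximizer with the fewest fractional coordinates.

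Suppose that two coordinates are fractional. The partial derivatives in these coordinates vanish. By (13), their plane contains a direction along which the quadratic part is nonnegative. Moving in this direction until a coordinate reaches 0 or 1 does not decrease $P_\lambda$, which contradicts the choice of the maximizer.

So the maximizer is a vertex of a listed face, or it lies on an edge of such a face in some direction $i\in J$. At all vertices of the listed faces we have $f\le\lambda$, and hence $P_\lambda\le0$. Along an edge in direction $i$, the polynomial exceeds its linear interpolation by at most $\max\{H_{ii}(\lambda),0\}/4$. The choice of $k$ now gives (14).

The output $x^*$ lies in $\Phi$ and satisfies $f(x^*)\ge\lambda$. Suppose that flipping $x^*_k$ increases $f$. Then $P_\lambda$ is nonnegative at one end of an edge of $\Phi$ in direction $k$, and positive at the other. If $H_{kk}(\lambda)\le0$, this contradicts (14). If $H_{kk}(\lambda)>0$, the value at the midpoint of the edge exceeds $H_{kk}(\lambda)/4$, which again contradicts (14). Every index is removed in some iteration, so $x^*$ is a dlm. □

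## 5. Concluding Remarks

With positive denominators, global optimization of (1) becomes NP-hard at two ratios [10]. We have shown that at three ratios even local optimization is PLS-complete, and that it can require exponentially many flips under every pivoting rule. The large coefficients in the reduction are essential, since for fixed $m$ dynamic programming solves (1) in pseudopolynomial time.

For two ratios we have proved tractability only under condition (13). Thus $m=2$ is the one value of $m$ for which the complexity of finding a dlm of (1) under (2) remains open. For the assortment problem (3), two segments are tractable and a large fixed number is PLS-complete, and the exact threshold is also open.
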